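\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The Optimal Convergence Rate of Federated Learning with Differential Parameter Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning with differential parameter dropout, client $n$ uploads and downloads only a fraction $1-D_n$ of the parameters in each round. The convergence bound stated for the FedDD scheme has a residual error, and it assumes bounded data heterogeneity and bounded masking error. We remove the residual error and both assumptions, and we determine the best possible dependence on the dropout rates. A new update rule, FedDD-FC, keeps the same per-client budgets and needs no periodic full broadcast. For $L$-smooth nonconvex losses with initial gap $\Delta$, it attains $\E\|\nabla F\|^2=O(\kappa L\Delta/T)$ in $T$ rounds, where $\kappa$ is an explicit function of $D_1,\dots,D_N$. For every choice of dropout rates we prove a lower bound that matches up to an absolute constant. It holds in high dimension for all linear-span protocols, even with adaptively chosen masks and unlimited uploads. The factor $\kappa$ can be of smaller order than the average of $1/(1-D_n)$. For $1-D_n=n/N$ the maximum is $N$ and the average is of order $\log N$, whereas $\kappa=\Theta(\sqrt{\log\log N})$.
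\end{abstract}

\begin{IEEEkeywords}
Federated learning, parameter dropout, bidirectional compression, stragglers, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Federated learning (FL) trains one model on data held by many clients \cite{fedavg}. The clients' links can differ widely in speed, and a synchronous round lasts as long as its slowest transfer. Leaving slow clients out shortens the round but loses their data. Feng \emph{et al.} \cite{feddd} proposed FedDD, in which every client takes part and client $n$ exchanges only a fraction $1-D_n$ of the model. Their main theorem \cite[Theorem 2]{feddd} bounds the average squared gradient norm by an $O(1/T)$ term plus a residual that does not vanish as $T$ grows. The rates $D_n$ enter only through an assumed bound on the masking error.

Methods with bidirectional compression are known to converge without a residual \cite{ef21bc,neolithic,m3,inkheart}. For clients with different losses, these guarantees use a common compression level, which must suit the slowest link. The corresponding lower bounds \cite{neolithic,m3,tyurin} also use a common level, and they prescribe the compressor. Two questions remain. 1) How much does a given list of unequal dropout rates slow down training? 2) Can a good rule for selecting the transmitted parameters reduce this slowdown?

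We answer both questions, in the worst case over smooth losses and up to an absolute constant. Our contributions are the following.

\begin{itemize}
\item We give FedDD-FC (FedDD with Forecast and Correction), which converges at rate $O(\kappa L\Delta/T)$ for all smooth losses whose average is bounded below (Theorem~\ref{thm:upper}). There is no residual error and no assumption on heterogeneity or masking error. The update rule has to change, since FedDD itself can stop at a non-stationary point (Proposition~\ref{prop:stall}).
\item We prove an $\Omega(\kappa L\Delta/T)$ lower bound for every list of dropout rates (Theorem~\ref{thm:lower}). The masks may depend on everything that any client has computed, so all importance-based selection rules are covered.
\item We show that $\kappa$ is at most twice the average of $1/(1-D_n)$, and that it is within a factor $O(\sqrt{\log\log N})$ of a simple order statistic (Theorem~\ref{thm:index}). This factor is attained.
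\end{itemize}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:overview} describes FedDD-FC, and Section~\ref{sec:design} defines $\kappa$. Section~\ref{sec:conv} states the two bounds, and Section~\ref{sec:eval} evaluates them on examples. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open problems. The two main proofs are in the appendices.

\section{Preliminaries and Motivation}\label{sec:prelim}

As in the convergence analysis of \cite{feddd}, there are $N$ clients of equal weight, local gradients are exact, and the objective is
\[
F(W)=\frac1N\sum_{n=1}^N F_n(W),\qquad W\in\R^U .
\]
Client $n$ has a fixed dropout rate $D_n\in[0,1)$, with $(1-D_n)U$ an integer. In a round, the server sends the client a vector with at most $(1-D_n)U$ nonzero entries. The client then computes and returns a vector of the same sparsity. Everyone knows $W^0$. As in \cite[Algorithm 1]{feddd}, the first round has no dropout. Without this convention our method needs at most $\max_n\lceil 1/(1-D_n)\rceil$ extra rounds, once.

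In FedDD, each client takes a gradient step of size $\eta$. A parameter that moves from $w$ to $w+\delta$ has importance $|\delta(w+\delta)/w|$, and the most important parameters are uploaded. The server averages each parameter over the clients that sent it, and it broadcasts the full model every $h$ rounds. Besides smoothness, Theorem~2 of \cite{feddd} makes two assumptions. The first is $\E\|\nabla F_n-\nabla F\|^2\le\sigma_n^2$. The second is that the masked average of the local models has squared relative error at most $\epsilon$. For small $\eta$ and $\epsilon\le1$, the stated bound has the form
\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\E\|\nabla F(W^t)\|^2
=O\Big(\frac{F(W^0)-\inf F}{\eta T}+\frac{L\epsilon\eta}{N}\sum_n\sigma_n^2\Big).
\end{equation}
A sharper analysis cannot remove the second term. In fact, the true error can be larger than that term.

\begin{proposition}\label{prop:stall}
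For every $\eta\in(0,1)$ and $\epsilon>0$ there is an instance that satisfies these assumptions, with $L=1$, $h=1$ and $\frac1N\sum_n\sigma_n^2=9/2$, on which FedDD has $\|\nabla F(W^t)\|^2=1/2$ for all $t\ge1$.
\end{proposition}

\begin{proof}
Take four clients, two parameters and $D_n=1/2$. (The allocation constraints of \cite{feddd} force these rates when $D_{\max}=A_{\rm server}=1/2$.) Let $W_\circ=(c,c)$ with $c\ge10$, and let $F_n(W)=\frac12\|W-W_\circ+b_n\|^2$, where
\[
b_1=(2,1),\quad b_2=(-2,1),\quad b_3=(1,2),\quad b_4=(1,-2).
\]
The mean of these vectors is $\bar b=(\frac12,\frac12)$, and $\frac14\sum_n\|b_n-\bar b\|^2=\frac92$. From $W^0=W_\circ+\eta\bar b/(1-\eta)$, the first round leads to $W_\circ$. There, a gradient entry $\pm2$ has importance at least $1.6\eta$, and an entry $1$ has importance at most $\eta$. So clients 1 and 2 upload the first parameter, and clients 3 and 4 upload the second. Both averages equal $c$, and the model stays at $W_\circ$, where $\nabla F=\bar b$. The squared relative masking error is $\eta^2/(2c-\eta)^2$, which is at most $\epsilon$ for large $c$.
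\end{proof}

Taking $\epsilon$ small shows that \eqref{eq:old} does not hold as stated. (Its proof discards first-order terms whose mean need not vanish.) We therefore keep the communication model of FedDD and change what is sent.

\section{Overview of the FedDD-FC Framework}\label{sec:overview}

Let $\tau_n$ be the smallest power of two that is at least $1/(1-D_n)$. We say that client $n$ has \emph{level} $g$ if $\tau_n=2^g$. Split the coordinates into $\tau_n$ masks, each of size at most $(1-D_n)U$. A full vector then crosses the link of client $n$ in $\tau_n$ rounds.

In the first round, each client uploads $\nabla F_n(W^0)$. The server then makes steps $t=0,\dots,K-1$, and each step takes two rounds. We put $W^t=W^0$ for $t<0$.

Fix a client $n$ and write $\tau=\tau_n$. Its $k$th \emph{epoch} is the set of steps $I_k=\{k\tau,\dots,(k+1)\tau-1\}$. In one epoch it can receive two vectors and send two vectors. With the snapshots $X_k=W^{k\tau}$, define the linear forecast
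\begin{equation}\label{eq:forecast}
Z_k(t)=X_{k-2}+\Big(\frac t\tau-k+2\Big)(X_{k-2}-X_{k-3}),
\qquad Z^t=Z_k(t)\ \text{ for } t\in I_k .
\end{equation}
Let $s=s_{n,k}$ be uniform on $I_k$. These indices are independent over $n$ and $k$, and they come from a seed shared with the server. The data for epoch $k$ pass through four steps.

\textbf{Step 1. Download (during epoch $k-2$).} The server sends $X_{k-2}$ and the past iterate $W^{s-3\tau}$.

\textbf{Step 2. Local computation.} The client evaluates five gradients and forms
\begin{align*}
Y_{n,k}&=\nabla F_n(Z^{k\tau})+\nabla F_n(W^{s-3\tau})-\nabla F_n(Z^{s-3\tau}),\\
Y'_{n,k}&=\tau\big[\nabla F_n(Z_k(s+1))-\nabla F_n(Z_k(s))\big].
\end{align*}

\textbf{Step 3. Upload (during epoch $k-1$).} The client sends $Y_{n,k}$ and $Y'_{n,k}$.

\textbf{Step 4. Global update (during epoch $k$).} For $t\in I_k$, the server uses
\begin{equation}\label{eq:update}
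G_n^t=Y_{n,k}+\mathbf 1\{t>s\}\,Y'_{n,k},\qquad
W^{t+1}=W^t-\frac\eta N\sum_{n=1}^N G_n^t .
\end{equation}

For $k\le2$ these formulas give $G_n^t=\nabla F_n(W^0)$, so Steps 1--3 are needed only for $k\ge3$. The transfers for successive epochs overlap, and the server never waits. In every round a client can use the same mask in both directions.

The estimate $G_n^t$ has two parts. One follows the gradient along the forecast line. The other adds back the error that the forecast caused three epochs earlier. Together they confine the bias of a client to time scales near its own $\tau_n$. As a result, the biases of clients with very different speeds are nearly orthogonal.

\section{Design Optimization for FedDD-FC}\label{sec:design}

\subsection{The Dropout Index}

For a level $g\ge0$ and a set $B$ of levels, put
\[
a_g=\frac{2^g}{N}\,\#\{n:\tau_n=2^g\},\qquad
\|a\|_B=\Big(\sum_{g\in B}a_g^2\Big)^{1/2}.
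\]

\begin{definition}
The \emph{dropout index} of $(D_1,\dots,D_N)$ is
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{\min_{i}\|a\|_{B_i}\ :\ \sum_i4^{1-|B_i|}\ge1\Big\}.
\end{equation}
The maximum is over finite families $(B_i)$ of disjoint, nonempty, finite intervals of levels.
\end{definition}

Thus one may use a single level, or four intervals of two levels, or sixteen intervals of three levels, or a mixture of lengths. Let $\tau_{\max}=\tau_{(1)}\ge\dots\ge\tau_{(N)}$ be the sorted values of $\tau_n$. Put $\gamma=\max_ga_g$ and $\bar\tau=\frac1N\sum_n\tau_n=\sum_ga_g$.

\begin{theorem}\label{thm:index}
We have $\gamma\le\max_j j\tau_{(j)}/N\le2\gamma$ and
\[
\tfrac12\le\gamma\le\kappa\le\min\Big\{\bar\tau,\ \gamma\sqrt{1+\log_4(2+2\ln N)}\Big\}.
\]
\end{theorem}

\begin{proof}
If $a_g=\gamma$ and $j$ clients have level at least $g$, then $\gamma\le j\tau_{(j)}/N$. For every $j$,
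\begin{equation}\label{eq:weak}
\frac jN\le\sum_{g:\,2^g\ge\tau_{(j)}}2^{-g}a_g\le\frac{2\gamma}{\tau_{(j)}} .
\end{equation}
This proves the first claim. It also gives $\gamma\ge1/2$ and $\bar\tau\le2\gamma(1+\ln N)$. A single level is admissible in \eqref{eq:kappa}, so $\kappa\ge\gamma$. If an optimal family has $m$ intervals, then $m\kappa\le\bar\tau$. Hence $\kappa\le\bar\tau$ and $m\le2+2\ln N$. One of the intervals has $|B_i|\le1+\log_4m$, and $\kappa\le\gamma\sqrt{|B_i|}$.
\end{proof}

\subsection{Dropout Rate Allocation}

Suppose that the server fixes the average transmitted fraction $A=\frac1N\sum_n(1-D_n)$, as in \cite{feddd}. At least half of the clients have $\tau_n\ge1/(2A)$, so \eqref{eq:weak} gives $\kappa\ge1/(8A)$. Equal rates give $\kappa<2/A$. Theorem~\ref{thm:index} shows how far one may depart from equal rates to suit slow links. If the $j$th smallest fraction is at least $Aj/N$ for every $j$, then $\kappa=O(A^{-1}\sqrt{\log\log N})$.

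\section{Convergence Analysis}\label{sec:conv}

We make one assumption.

\begin{assumption}\label{as}
Each $\nabla F_n$ is $L$-Lipschitz, and $F(W^0)-\inf F\le\Delta$.
\end{assumption}

The proof in \cite{feddd} uses this form of smoothness as well.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, FedDD-FC with $0<\eta\le1/(1200\kappa L)$ satisfies, for every $K\ge1$,
\[
\frac1K\sum_{t=0}^{K-1}\E\|\nabla F(W^t)\|^2\le\frac{2\Delta}{\eta K}.
\]
In particular, let $T\ge3$, $K=\lfloor(T-1)/2\rfloor$ and $\eta=1/(1200\kappa L)$. The method then uses at most $T$ rounds, and an iterate $\hat W$ chosen uniformly from $W^0,\dots,W^{K-1}$ has
\[
\E\|\nabla F(\hat W)\|^2\le9600\,\frac{\kappa L\Delta}{T}.
\]
\end{theorem}

A lower bound needs some restriction on how clients decode their messages, because one real number can encode a whole model. We impose the usual linear-span condition on the clients and leave the server unrestricted.

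\begin{definition}
In each round of a \emph{span protocol}, the server sends one vector to each client $n$. After the first round, this vector has at most $(1-D_n)U$ nonzero entries. Each client then makes at most $q$ queries, and a query $W$ by client $n$ returns $F_n(W)$ and $\nabla F_n(W)$. A query must be a linear combination of $W^0$, the vectors that this client has received, and its own earlier gradients. The messages, their supports, the coefficients and the final output $\hat W\in\R^U$ are arbitrary measurable functions of a random seed and of all earlier answers to all clients.
\end{definition}

Uploads are therefore free. FedDD-FC is a span protocol with $q=5$. FedDD without its periodic broadcasts is also one, since overwriting the masked entries of a local model amounts to adding a sparse vector.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $N\ge2$, dropout rates $D_1,\dots,D_N$, integers $q\ge1$ and $T\ge\tau_{\max}$, and $L,\Delta>0$. For all sufficiently large $U$ and every $T$-round span protocol started at $W^0=0$, there are losses satisfying Assumption~\ref{as} for which
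\[
\E\|\nabla F(\hat W)\|^2\ge c\,\frac{\kappa L\Delta}{T}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Together, the theorems show that the optimal dimension-free rate of span protocols is $\Theta(\kappa L\Delta/T)$, for every list of dropout rates.

Compared with \eqref{eq:old}, the quantities $\sigma_n$, $\epsilon$ and $h$ have disappeared, and the bound tends to zero at a constant step size. FedDD-FC uses cyclic masks, while the lower bound allows arbitrary ones. Hence no parameter selection rule improves the worst-case rate by more than a constant factor.

Theorem~\ref{thm:lower} also limits the benefit of a free full broadcast every $h$ rounds. Suppose that $h$ divides $U$, and spread each broadcast over $h$ extra rounds. This gives a span protocol with at most $2T$ rounds and with rates $\min\{D_n,1-1/h\}$. So the lower bound holds with the index of these capped rates, which equals $\kappa$ when $h\ge\tau_{\max}$.

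\section{Performance Evaluation}\label{sec:eval}

Our evaluation is analytical. The constants have not been optimized, and we make no empirical claim. Table~\ref{tab} compares $\kappa$ with simpler statistics of the dropout rates. When a common compressor is fitted to the slowest link, the guarantees of \cite{ef21bc,neolithic,m3} carry a factor of order at least $\tau_{\max}$ in the worst case.

\begin{table}[h]
\centering
\caption{Orders of magnitude for three lists of dropout rates.}\label{tab}
\begin{tabular}{l|cccc}
\hline
Transmitted fractions $1-D_n$ & $\tau_{\max}$ & $\bar\tau$ & $\gamma$ & optimal factor $\kappa$\\
\hline
all equal to $A$ & $1/A$ & $1/A$ & $1/A$ & $1/A$\\
one equal to $1/N$, the others $1$ & $N$ & $1$ & $1$ & $1$\\
$n/N$ for $n=1,\dots,N$ & $N$ & $\log N$ & $1$ & $\sqrt{\log\log N}$\\
\hline
\end{tabular}
\end{table}

The first two rows follow from $\gamma\le\kappa\le\bar\tau$. For the third, let $N=2^G$. Then $a_0=1/N$ and $a_1=\dots=a_G=1$. If $k4^{k-1}\le G$, these levels contain $4^{k-1}$ disjoint intervals of length $k$, so $\kappa\ge\sqrt k$. Theorem~\ref{thm:index} gives the matching upper bound. Thus the average $\bar\tau$ is not the optimal factor, and the order statistic $\gamma$ is not achievable.

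\section{Related Work}\label{sec:related}

\subsection{Parameter Sparsification in FL}

Zhou \emph{et al.} \cite{zhou} analyzed training with client-specific masks and proved convergence to a neighborhood of a stationary point. Error feedback goes back to Seide \emph{et al.} \cite{seide}. Fatkhullin \emph{et al.} \cite{ef21bc} proved an $O(1/T)$ rate for its bidirectional variant EF21-BC, with the product of the two compression ratios as the factor. Here that product is of order $\tau_{\max}^2$. Huang \emph{et al.} \cite{neolithic} obtained a nearly linear dependence on a common ratio by spreading each message over several rounds, a device that we also use. Gruntkowska \emph{et al.} \cite{m3} and Begunov and Tyurin \cite{inkheart} obtained better rates when an additional similarity parameter is small. The latter paper also allows unequal link speeds when all workers share one loss. Its bound then involves the slowest downlink among the workers used.

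\subsection{Stragglers and Stale Gradients}

Gu \emph{et al.} \cite{mifa} reuse stored updates of unavailable clients. Their leading stochastic term depends on an average of the inactivity periods, under bounded dissimilarity and Lipschitz Hessians in the nonconvex case. Average delays also appear in analyses of asynchronous SGD \cite{koloskova}. These methods exchange full vectors.

The ingredients of our update have earlier sources. The forecast \eqref{eq:forecast} is a form of the linear weight prediction used in pipelined training \cite{kosson}. Adding back a past error is the idea of error feedback. Sampled gradient differences and the descent inequality \eqref{eq:descent} are standard in variance reduction \cite{page}, and Lemma~\ref{lem:square} is a routine Haar square-function estimate. To our knowledge, their combination across clients' time scales and the index $\kappa$ are new.

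\subsection{Lower Bounds}

Our hard instance builds on the randomly rotated chains of Carmon \emph{et al.} \cite{carmon}, and on the splitting of a chain among machines by Arjevani and Shamir \cite{arjevani}. The closest results are those of Huang \emph{et al.} \cite{neolithic}, Gruntkowska \emph{et al.} \cite{m3} and Tyurin \cite{tyurin}. They prove a slowdown linear or nearly linear in a common compression ratio, using random sparsifiers. This corresponds to the first row of Table~\ref{tab}. Theorem~\ref{thm:lower} treats every list of rates and lets the protocol choose its masks. Peng \emph{et al.} \cite{peng} proved a tight lower bound for individually smooth finite sums, where the cost is the total number of gradient calls.

\section{Conclusion}\label{sec:concl}

Differential parameter dropout need not cause a residual error. For span protocols in high dimension, it multiplies the worst-case number of rounds by the dropout index $\kappa$, up to an absolute constant. We have treated equal client weights, a common model size, fixed dropout rates and exact gradients. Finding the corresponding index for stochastic gradients, or for rates that change over time, is left open.

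\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For the analysis, set $W^t=W^K$ for $t>K$. This changes nothing that is used at steps $t<K$. The sequence $v^t=W^{t+1}-W^t$, $t\in\mathbb Z$, then has finite support. For a sequence $x=(x^t)$ of vectors, write $\|x\|_2^2=\sum_t\|x^t\|^2$.

A \emph{$g$-block} is a set $\{k2^g,\dots,(k+1)2^g-1\}$. Let $\sP_g$ replace a sequence by its average on each $g$-block, and let $(\sS_gx)^t=x^{t-2^g}$. These two operators commute. The Haar projections $\sQ_j=\sP_j-\sP_{j+1}$, $j\ge0$, are mutually orthogonal. They satisfy $\sP_g=\sum_{j\ge g}\sQ_j$, with $\sP_0=I$.

Let $Z_g=(Z^t)$ be the forecast sequence \eqref{eq:forecast} for $\tau=2^g$. For a client $n$ of level $g$, define
\[
r_n^t=\nabla F_n(W^t)-\nabla F_n(Z_g^t),\qquad R_g=\frac1N\sum_{n:\,\tau_n=2^g}r_n .
\]
We use four lemmas. The first three hold for every realization of the random indices.

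\begin{lemma}\label{lem:square}
For every square-summable $x$, $\sum_{g\ge0}\|(I-\sS_g)\sP_gx\|_2^2\le7^2\|x\|_2^2$.
\end{lemma}

\begin{lemma}\label{lem:forecast}
We have $\sum_{g\ge0}4^{-g}\|W-Z_g\|_2^2\le43^2\|v\|_2^2$. Consequently,
\begin{equation}\label{eq:Rg}
\sum_{g:\,a_g>0}a_g^{-2}\|R_g\|_2^2\le43^2L^2\|v\|_2^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:bias}
$\big\|\sum_g(I-\sS_g^3\sP_g)R_g\big\|_2\le991\,\kappa L\|v\|_2$.
\end{lemma}

\begin{lemma}\label{lem:error}
With $G^t=\frac1N\sum_nG_n^t$, we have $\sum_{t=0}^{K-1}\E\|G^t-\nabla F(W^t)\|^2\le(1152\,\kappa L)^2\,\E\|v\|_2^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $j\ge g$. The sequence $\sQ_jx$ is constant on $j$-blocks. So $(I-\sS_g)\sQ_jx$ vanishes outside the first $2^g$ entries of each $j$-block, where it is the difference of two consecutive block values. Hence
\[
\|(I-\sS_g)\sP_gx\|_2\le\sum_{j\ge g}2\cdot2^{(g-j)/2}\|\sQ_jx\|_2 .
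\]
Young's convolution inequality gives the claim, since $2/(1-2^{-1/2})<7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Let $\bar W_g$ be the linear interpolation of $W$ between multiples of $2^g$, so that $\bar W_0=W$. The difference $\bar W_j-\bar W_{j+1}$ vanishes at multiples of $2^{j+1}$. Its increments are $\sQ_jv$, which takes opposite constant values on the two halves of each $(j+1)$-block. Thus $\|\bar W_j-\bar W_{j+1}\|_2\le2^j\|\sQ_jv\|_2$, and
\[
2^{-g}\|W-\bar W_g\|_2\le\sum_{j<g}2^{j-g}\|\sQ_jv\|_2 .
\]
By Young's inequality, the $\ell_2$ norm of the right side over $g$ is at most $\|v\|_2$.

Next let $\mu_k=X_{k+1}-2X_k+X_{k-1}$. This is the value of $2^g(I-\sS_g)\sP_gv$ on $I_k$. For $t=(k+u)2^g$ with $0\le u<1$, formula \eqref{eq:forecast} gives
\[
\bar W_g^t-Z_g^t=u\mu_k+(1+u)\mu_{k-1}+(2+u)\mu_{k-2}.
\]
So $2^{-g}\|\bar W_g-Z_g\|_2\le6\|(I-\sS_g)\sP_gv\|_2$. By Lemma~\ref{lem:square}, the $\ell_2$ norm of this over $g$ is at most $42\|v\|_2$. Adding the two estimates proves the first claim. The second follows from $\|R_g\|_2\le a_g2^{-g}L\|W-Z_g\|_2$.
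\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Split the sum as $E_1+E_2$, where
\[
E_1=\sum_g(I-\sS_g^3)\sP_gR_g,\qquad
E_2=\sum_g(I-\sP_g)R_g=\sum_{j\ge0}\sQ_j\sum_{g>j}R_g .
\]
For every $x$ we have $\langle E_1,x\rangle\le3\sum_g\|R_g\|_2\|(I-\sS_g)\sP_gx\|_2$. Lemma~\ref{lem:square}, \eqref{eq:Rg} and $a_g\le\kappa$ give $\|E_1\|_2\le903\,\kappa L\|v\|_2$.

For $E_2$ we need a second estimate on $R_g$. If $t$ and $t+1$ lie in the same $g$-block, then $Z_g^{t+1}-Z_g^t=(\sS_g^3\sP_gv)^t$. Therefore
\[
\|R_g^{t+1}-R_g^t\|\le a_g2^{-g}L\big(\|v^t\|+\|(\sS_g^3\sP_gv)^t\|\big).
\]
Let $j<g$, so that each $(j+1)$-block lies in one $g$-block. On such a block, each entry of $\sQ_jR_g$ is, up to sign, half the difference between the averages of $R_g$ on the two halves. Its norm is at most half the sum of the norms of the increments inside the block. The Cauchy--Schwarz inequality now gives
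\begin{equation}\label{eq:far}
\|\sQ_jR_g\|_2\le2^{j+1-g}\kappa L\|v\|_2\qquad(j<g).
\end{equation}

Partition the levels greedily. Starting at $0$, let $B_1,\dots,B_m$ be successive shortest intervals with $\|a\|_{B_i}>\kappa$. Let $B_{m+1}$ be the infinite remainder, which has $\|a\|_{B_{m+1}}\le\kappa$, and put $B_{m+2}=\emptyset$. Since $a_g\le\kappa$, every interval has $\|a\|_{B_i}^2\le2\kappa^2$. By the definition of $\kappa$,
\begin{equation}\label{eq:kraft}
\sum_{i\le m}4^{1-|B_i|}<1 .
\end{equation}
For $j\in B_i$, call a level $g>j$ \emph{near} if $g\in B_i\cup B_{i+1}$, and \emph{far} otherwise. By Cauchy--Schwarz and \eqref{eq:Rg},
\[
\sum_j\Big(\sum_{g\text{ near}}\|\sQ_jR_g\|_2\Big)^2
\le4\kappa^2\sum_{g:\,a_g>0}a_g^{-2}\sum_j\|\sQ_jR_g\|_2^2
\le(86\,\kappa L\|v\|_2)^2 .
\]
Far levels exist only if $i+1\le m$, and they satisfy $g>\max B_i+|B_{i+1}|$. By \eqref{eq:far} and \eqref{eq:kraft},
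\[
\sum_j\Big(\sum_{g\text{ far}}\|\sQ_jR_g\|_2\Big)^2
\le(\kappa L\|v\|_2)^2\sum_{i<m}4^{1-|B_{i+1}|}\sum_{j\in B_i}4^{j-\max B_i}
\le\tfrac43(\kappa L\|v\|_2)^2 .
\]
The $\sQ_j$ are mutually orthogonal, so $\|E_2\|_2\le88\,\kappa L\|v\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Order the indices $s_{n,k}$ by the starting time $k\tau_n$ of their epochs, breaking ties arbitrarily. The iterates up to $W^{k\tau_n}$ depend only on indices that precede $s_{n,k}$. Let client $n$ have level $g$, and let $t\in I_k$. When we average over $s_{n,k}$, the term $\mathbf 1\{t>s\}Y'_{n,k}$ telescopes to $\nabla F_n(Z^t)-\nabla F_n(Z^{k\tau_n})$. So the mean of $G_n^t$, given the preceding indices, is
\[
\bar G_n^t=\nabla F_n(Z_g^t)+(\sS_g^3\sP_gr_n)^t .
\]
Hence $\nabla F(W^t)-\frac1N\sum_n\bar G_n^t$ is entry $t$ of the sequence in Lemma~\ref{lem:bias}.

The noise $\xi_n^t=G_n^t-\bar G_n^t$ depends only on $s_{n,k}$ and the preceding indices, and its conditional mean is zero. For fixed $t$, the vectors $\xi_1^t,\dots,\xi_N^t$ are therefore orthogonal in expectation. We have $\|Y'_{n,k}\|\le L\tau_n\|(\sS_g^3\sP_gv)^t\|$. Bounding the conditional variance by the second moment about $\nabla F_n(Z^{k\tau_n})$, and using Lemma~\ref{lem:forecast}, we get
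\[
\sum_{t=0}^{K-1}\E\|\xi_n^t\|^2\le2\E\|r_n\|_2^2+2L^2\tau_n^2\E\|v\|_2^2\le3700\,L^2\tau_n^2\,\E\|v\|_2^2 .
\]
By \eqref{eq:weak}, $N^{-2}\sum_n\tau_n^2\le4\kappa^2\sum_jj^{-2}\le7\kappa^2$. Thus
\[
\sum_{t=0}^{K-1}\E\Big\|\frac1N\sum_n\xi_n^t\Big\|^2\le(161\,\kappa L)^2\,\E\|v\|_2^2 .
\]
Minkowski's inequality and Lemma~\ref{lem:bias} finish the proof, since $991+161=1152$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Smoothness and $v^t=-\eta G^t$ give
\begin{equation}\label{eq:descent}
F(W^{t+1})\le F(W^t)-\frac\eta2\|\nabla F(W^t)\|^2+\frac\eta2\|G^t-\nabla F(W^t)\|^2-\frac{1-\eta L}{2\eta}\|v^t\|^2 .
\end{equation}
Sum over $t$, take expectations and apply Lemma~\ref{lem:error}:
\[
\frac\eta2\sum_{t=0}^{K-1}\E\|\nabla F(W^t)\|^2\le\Delta-\frac{1-\eta L-(1152\,\eta\kappa L)^2}{2\eta}\,\E\|v\|_2^2 .
\]
Since $\kappa\ge1/2$, the numerator is at least $1-1/600-0.9216>0$. This proves the first bound. The second follows from $K\ge T/4$.
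\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We divide the clients into \emph{hosts} and \emph{guards}. The hosts hold a chain of hidden \emph{links}, and every nearly stationary point lies at the end of the chain. To pass a link one needs a hidden \emph{key}, which only a guard can reveal. A guard reveals a key only when its query is correlated with a recent \emph{password}. The passwords come from the hosts, so a guard must first download a constant fraction of one.

Auxiliary notation in this appendix is independent of Appendix~\ref{app:upper}. The letter $C$ denotes absolute constants. Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,1]$ and $\sigma=1$ on $[2,\infty)$. Put
\[
\beta(s)=\sigma(s+3)\,\sigma(4-s),\qquad\chi(s)=40(2+\arctan s).
\]
The bump $\beta$ equals $1$ on $[-1,2]$, vanishes outside $(-2,3)$, and satisfies $\beta(s)\le C(s+2)^2$. At any point, at most five of its integer translates have a nonzero value or derivative. The function $\chi$ is positive and increasing. It is bounded together with its first two derivatives, and $\chi'\ge4$ on $[-1,3]$.

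\subsection{Scales}

Let $\kappa_0\in(\kappa/8,\kappa/4]$ be a power of two, possibly with a negative exponent, and put $\ell_g=2^g/\kappa_0$. Take an optimal family $(B_i)$ in \eqref{eq:kappa}. Delete from it the levels with $\ell_g<1$ or $2^g>\tau_{\max}$. The deleted levels have $\sum a_g\le\kappa_0/2\le\kappa/8$. So we are left with intervals of norm at least $7\kappa/8$, and their weights $4^{1-|B_i|}$ have not decreased.

Split the clients into two groups, each of size at least $N/3$. This writes $a$ as a sum of two vectors, and on each interval one of them has norm at least $7\kappa/16\ge\sqrt2\kappa_0$. For one of the groups, this holds on intervals of total weight at least $1/2$. Call that group the guards and the other the hosts, and keep only those intervals. Let $\lambda_g$ be the number of guards of level $g$ divided by $N$, and let $a'_g=2^g\lambda_g$. Normalizing the weights gives numbers $c_i>0$ with
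\[
\sum_ic_i^2=1,\qquad c_i\le\sqrt2\cdot2^{1-|B_i|},\qquad\|a'\|_{B_i}\ge\sqrt2\kappa_0 .
\]
From now on, levels range over $\bigcup_iB_i$. For $g\in B_i$, define
\[
m_i=\min_{j\in B_i}\ell_j,\qquad
b_g=\frac{c_i\kappa_0a'_g}{\|a'\|_{B_i}^2},\qquad
\rho_g=\max\{1,b_g\ell_g\},\qquad
r_g=\ell_g\max_j2^{-|g-j|/2}\frac{\rho_j}{\ell_j}.
\]
The numbers $m_i$ and $\ell_g$ are integers, and $m_i$ divides $\ell_g$. We have $b_g\le2^{1-|B_i|}$, $\sum_gb_g^2\le1/2$ and $\sum_{g\in B_i}\lambda_gb_g\ell_g=c_i$. Also $\sum_g(\rho_g/\ell_g)^2\le\frac12+\frac43<2$. It follows that
\begin{gather}
1\le\rho_g\le\min\{m_i,r_g\},\qquad
c_i\le\sum_{g\in B_i}\lambda_g\rho_g\le c_i+\sum_{g\in B_i}\lambda_g,\label{eq:force}\\
\sum_g(r_g/\ell_g)^2\le6,\qquad r_j/\ell_j\le2^{|g-j|/2}\,r_g/\ell_g .\label{eq:envelope}
\end{gather}
Let $\ell=\max_g\ell_g$. The length of the chain is
\begin{equation}\label{eq:S}
S=3\ell+\lceil3T/(\theta\kappa_0)\rceil+1,
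\end{equation}
where $\theta>0$ is a small absolute constant fixed in the proof of Lemma~\ref{lem:slow}. Since $1\le\ell\le T/\kappa_0$, we have $S=O(T/\kappa)$.

\subsection{The Losses}

Write $W=(z,p,x)\in\R\times\R^d\times\R^{U-1-d}$, where $d=\lfloor U/2\rfloor$. Choose two independent, uniformly random orthonormal families:
\begin{itemize}
\item in the $p$-space, the passwords $e_{g,k}$ for $0\le k\le S$;
\item in the $x$-space, the links $u_1,\dots,u_S$ and the keys $u_{i,j}$ for $0\le j\le S$.
\end{itemize}
Put $x_t=\langle u_t,x\rangle$ and $y_{i,j}=\langle u_{i,j},x\rangle$, with the conventions $x_0=2$ and $x_{S+1}=0$.

The \emph{date} of $e_{g,k}$ is $(k-2)\ell_g$. Let $\Pi_{g,k}$ project onto the orthogonal complement of all passwords whose date is strictly earlier. For $0\le t\le S$, define the path
\[
P_t=\sum_{g,k}r_g\,\beta(t/\ell_g-k)\,e_{g,k}.
\]
Only passwords of date less than $t$ occur in $P_t$. By \eqref{eq:envelope}, $\|P_t-P_{t-1}\|\le C$. Moreover, for an absolute constant $C_1$,
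\begin{equation}\label{eq:path}
\langle e_{g,k},P_t\rangle=r_g\quad\text{and}\quad\|\Pi_{g,k}P_t\|\le C_1r_g\qquad\text{when }k=\lfloor t/\ell_g\rfloor .
\end{equation}
To see the inequality, note that a password not removed by $\Pi_{g,k}$ has date greater than $t-3\ell_g$. If it has level $j$, its coefficient in $P_t$ is at most $Cr_j\min\{1,(\ell_g/\ell_j)^2\}$. By \eqref{eq:envelope}, this is at most $C2^{-|g-j|/2}r_g$. Each level contributes at most five terms.

\emph{Guards.} Define the password test
\[
\Theta_{g,k}(p)=\sigma\Big(\frac{4\langle e_{g,k},p\rangle}{r_g}\Big)
\Big[1-\sigma\Big(\frac{\|\Pi_{g,k}p\|^2}{(C_1+1)^2r_g^2}\Big)\Big].
\]
Its gradient and Hessian have norms at most $C/r_g$ and $C/r_g^2$. With $\alpha=1/(6C_1+6)$, the definition and \eqref{eq:path} give
\begin{align}
\|p-P_t\|\le\tfrac12&\ \Longrightarrow\ \Theta_{g,\lfloor t/\ell_g\rfloor}(p)=1,\label{eq:pass}\\
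p\in\supp\Theta_{g,k}&\ \Longrightarrow\ \langle e_{g,k},\Pi_{g,k}p\rangle\ge\alpha\|\Pi_{g,k}p\|>0 .\label{eq:corr}
\end{align}
A guard of level $g\in B_i$ holds the loss
\[
f_g(W)=-\rho_g^2\sum_{j=0}^S\beta(z/m_i-j)\,\Theta_{g,\lfloor jm_i/\ell_g\rfloor}(p)\,\tanh(y_{i,j}/\rho_g).
\]
Guards of the other levels hold the zero function.

\emph{Hosts.} Put $H_t=\sqrt{1+(z-t)^2+\|p-P_t\|^2}$. Choose an absolute constant $C_2$ with $|H_t-H_{t-1}|\le C_2$ everywhere, and let $E_t=H_t-H_{t-1}-C_2\le0$. Define
\begin{align*}
\Gamma_t&=\beta(z-t)\,\sigma\Big(4\sum_ic_i^2\,\sigma\big(10\,y_{i,\lfloor t/m_i\rfloor}/c_i\big)\Big),\\
\pi_t&=\sigma(x_t)+\sigma(x_{t+1})+\sigma(x_{t-1})\Gamma_{t-1},\\
\Psi&=M\sum_{t=1}^S\sigma(x_t-1)E_t-\sum_{t=1}^S\pi_t\,\chi(x_t),\\
f_\star&=\tfrac12\|x\|^2+MH_0+\big[1-\sigma(\|x\|^2/R^2)\big]\Psi,\qquad R=M'\sqrt S .
\end{align*}
Here $M,M'\ge1$ are absolute constants fixed in the proof of Lemma~\ref{lem:stat}. The constants $C$ do not depend on them. If the hosts form a fraction $\lambda_\star\ge1/3$ of the clients, each host holds $f_\star/\lambda_\star$. The average loss is then
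\[
f=f_\star+\sum_g\lambda_gf_g .
\]

\subsection{Three Lemmas}

\begin{lemma}\label{lem:smooth}
Every local loss has a $CM$-Lipschitz gradient, and $f(0)-\inf f\le CMS$.
\end{lemma}

\begin{lemma}\label{lem:stat}
For suitable $M$ and $M'$, every $W$ with $\|\nabla f(W)\|\le1/10$ has $\|x\|<R$ and $x_S>3$.
\end{lemma}

\begin{lemma}\label{lem:slow}
For suitable $\theta$ and all sufficiently large $U$, the output of any $T$-round span protocol satisfies both $\|x\|<R$ and $x_S>3$ with probability at most $1/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
At most five terms of $f_g$ are active at any point. By \eqref{eq:force}, each of the three factors in a term is bounded by $1$, has gradient at most $C/\rho_g$, and has Hessian at most $C/\rho_g^2$. So $\|\nabla^2f_g\|\le C$. Again by \eqref{eq:force},
\begin{equation}\label{eq:guardforce}
\Big\|\nabla_x\sum_g\lambda_gf_g\Big\|^2\le5\sum_i\Big(c_i+\sum_{g\in B_i}\lambda_g\Big)^2\le20 .
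\end{equation}

Since $\sum_ic_i^2=1$, each $\Gamma_t$ has gradient and Hessian at most $C$. At most five of the $\Gamma_t$ are active at any point. The remaining part of $\sum_t\pi_t\chi(x_t)$ has bounded partial derivatives in $x_1,\dots,x_S$, and its Hessian is tridiagonal with bounded entries.

The second and third derivatives of $w\mapsto\sqrt{1+\|w\|^2}$ have norms at most $C/(1+\|w\|)$ and $C/(1+\|w\|)^2$. Apply this along the segment from $(t-1,P_{t-1})$ to $(t,P_t)$, which has bounded length. We get
\[
\|\nabla E_t\|\le\frac C{1+|z-t|},\qquad\|\nabla^2E_t\|\le\frac C{(1+|z-t|)^2}.
\]
Now consider the Hessian of $\sum_t\sigma(x_t-1)E_t$. Its block in $x_1,\dots,x_S$ is diagonal with bounded entries. Its $(z,p)$ block has norm at most $\sum_t\|\nabla^2E_t\|\le C$. Its mixed block has norm at most $C(\sum_t\|\nabla E_t\|^2)^{1/2}\le C$. Altogether,
\begin{equation}\label{eq:Psi}
-CMS\le\Psi\le0,\qquad\|\nabla\Psi\|\le CM\sqrt S,\qquad\|\nabla^2\Psi\|\le CM .
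\end{equation}
The cutoff $1-\sigma(\|x\|^2/R^2)$ has gradient at most $C/R$ and Hessian at most $C/R^2$, and $R\ge\sqrt S$. Hence $\|\nabla^2f_\star\|\le CM$.

Finally, $f(0)\le M(1+\|P_0\|)\le CM\ell\le CMS$. The guards' losses vanish at $x=0$, so \eqref{eq:guardforce} and \eqref{eq:Psi} give $f\ge\frac12\|x\|^2-5\|x\|-CMS$. This bounds the gap.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Suppose that $\|\nabla f(W)\|\le1/10$.

\emph{The cutoff is inactive.} If $\|x\|\ge R$, then \eqref{eq:guardforce} and \eqref{eq:Psi} give $\|\nabla_xf\|\ge(M'-CM)\sqrt S-5$. Given $M$, choose $M'$ so that this exceeds $1$. Then $\|x\|<R$, and the cutoff equals $1$ near $W$.

\emph{The chain has a single front.} Near $W$, every term of $f$ other than $\frac12\|x\|^2$ is nonincreasing in each $x_t$ and each $y_{i,j}$. So all these coordinates are at least $-1/10$, and
\[
-\tfrac1{10}\le\partial f/\partial x_t\le x_t-\pi_t\chi'(x_t).
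\]
Since $\chi'\ge4$ on $[-1,3]$, we obtain
\begin{equation}\label{eq:push}
\pi_t\ge1\ \Longrightarrow\ x_t>3 .
\end{equation}
If $x_t\ge2$, then $\pi_t\ge1$, and also $\pi_{t-1}\ge1$ when $t\ge2$. So there is $t_*\in\{0,\dots,S\}$ with $x_t>3$ for $1\le t\le t_*$ and $x_t<2$ for $t>t_*$. By telescoping, the $(z,p)$-gradient of $MH_0+M\sum_t\sigma(x_t-1)E_t$ equals $M\nabla H_{t_*}$.

\emph{The point is near the path.} In the key coordinates $y=(y_{i,j})$ we have $\|\nabla_yf-y\|\le C$, by \eqref{eq:guardforce} and the bounds on $\Gamma_t$. Hence $\|y\|\le C$. Since $|\tanh s|\le|s|$, it follows that $\|\nabla_{(z,p)}f_g\|\le C\|y\|\le C$. The $z$-derivative of $\sum_t\pi_t\chi(x_t)$ is also bounded by $C$. As $\sum_g\lambda_g\le1$, we conclude that $M\|\nabla H_{t_*}\|\le C$. Choose $M$ so that this forces $\|\nabla H_{t_*}\|\le1/3$. Then $(z-t_*)^2+\|p-P_{t_*}\|^2\le1/8$.

\emph{The front is at the end.} Suppose that $t_*<S$. Fix $i$ and let $j=\lfloor t_*/m_i\rfloor$. Then $\beta(z/m_i-j)=1$. For $g\in B_i$ we have $\lfloor jm_i/\ell_g\rfloor=\lfloor t_*/\ell_g\rfloor$, so the password test in term $j$ of $f_g$ equals $1$ by \eqref{eq:pass}. If $y_{i,j}<c_i/5$, then $\tanh'(y_{i,j}/\rho_g)\ge0.9$, and \eqref{eq:force} gives
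\[
\partial f/\partial y_{i,j}\le c_i/5-0.9\,c_i\le-c_i/2 .
\]
The indices $i$ for which this happens therefore have $\sum c_i^2\le4/100$. For all other $i$ we have $\sigma(10y_{i,j}/c_i)=1$. Thus $\Gamma_{t_*}=1$ and $\pi_{t_*+1}\ge1$. By \eqref{eq:push}, $x_{t_*+1}>3$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Fix the seed of the protocol. The number $n_0$ of hidden vectors does not depend on $U$. Take $U$ so large that, in both the $p$-space and the $x$-space, the complement of the hidden vectors has dimension at least $U/3$.

\emph{1) A simulated run.} We run the protocol against an oracle that releases the hidden vectors gradually. It keeps a counter $t$, initially $0$. The links $u_1,\dots,u_t$ and the passwords of date at most $t$ are released. Initially no key is released.

A host's query is answered with all unreleased links and keys replaced by the zero vector. The answer involves only $P_0,\dots,P_t$, and hence only released passwords.

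A query by a guard of level $g\in B_i$ \emph{opens} each released password $e_{g,k}$ for which $p\in\supp\Theta_{g,k}$. For each opened password, the oracle releases all keys $u_{i,j}$ with $\lfloor jm_i/\ell_g\rfloor=k$. It answers using only the corresponding terms of $f_g$. Then, as long as $t<S$ and some key of the form $u_{i',\lfloor t/m_{i'}\rfloor}$ is released, it increases $t$ by one. Guards with zero loss receive their true answers.

Every decision and every answer depends only on vectors released so far. So, at each moment and given the past, the unreleased vectors form independent uniform orthonormal families in the complements of the released ones.

\emph{2) The simulated and true runs agree.} Put $\nu=\min_ic_i/(20R)$. Call a query, or the output, \emph{clean} if at that moment
\begin{itemize}
\item $|\langle u,x\rangle|\le\nu\|x\|$ for every unreleased link or key $u$, and
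\item $p\notin\supp\Theta_{g,k}$ for every unreleased password $e_{g,k}$.
\end{itemize}
By Markov's inequality, the first condition fails for a given $u$ with probability at most $3/(\nu^2U)$. For the second, condition also on all passwords of earlier date than $e_{g,k}$. These include the released passwords. Then $e_{g,k}$ is uniform on the unit sphere of the range of $\Pi_{g,k}$. By \eqref{eq:corr}, the failure probability is at most $3/(\alpha^2U)$. There are at most $(NTq+1)n_0$ such events. So all queries and the output are clean with probability tending to $1$ as $U\to\infty$, uniformly over protocols.

A clean guard query receives its true answer, because the omitted terms vanish near it. Consider a clean host query. If $\|x\|>\sqrt2R$, the cutoff vanishes nearby, and the two answers agree. Otherwise every unreleased link or key has $|\langle u,x\rangle|<\min_ic_i/10$, so its $\sigma$-factors vanish nearby. If $t<S$, all keys in $\Gamma_t$ are unreleased, so $\pi_{t'}$ vanishes nearby for every $t'>t$. Again the answers agree. By induction, the two runs coincide when all queries are clean. A clean output with $\|x\|<R$ has $x_S<1$ unless $u_S$ has been released. It remains to show that $u_S$ is unlikely to be released in the simulated run.

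\emph{3) A small part of a password is not enough.} Let $e=e_{g,k}$ have date $\iota\ge1$, and let $n$ be a guard of level $g$. Consider the moment just before $e$ is released, if it occurs. The passwords released so far are exactly those of earlier date. So $e$ is conditionally uniform on the unit sphere of the range of $\Pi=\Pi_{g,k}$. Let $V$ be the span of the $p$-parts of the at most $T$ messages that $n$ has received so far. Call $(e,n)$ \emph{bad} if, for some coordinate set $J$ with $|J|\le2\theta U$, the projection of $e$ onto $\Pi(V+\R^J)$ has norm at least $\alpha$.

We use concentration on the sphere \cite[Theorem 5.1.4]{vershynin}. A $1$-Lipschitz function of a uniform unit vector in $\R^D$ exceeds its mean by $\delta$ with probability at most $2\exp(-c'D\delta^2)$, where $c'>0$ is absolute. For fixed $J$ and large $U$, the subspace above has dimension at most $3\theta U$. The mean norm of the projection is then at most $3\sqrt\theta$. If $3\sqrt\theta\le\alpha/2$, a union bound over $J$ shows that $(e,n)$ is bad with probability at most
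\[
2\exp\Big(2\theta U\big(1+\ln\tfrac1{2\theta}\big)-c'\alpha^2U/12\Big).
\]
Fix $\theta$ so small that the exponent is a negative multiple of $U$. With probability tending to $1$, no pair is bad. We assume this from now on.

\emph{4) Opening a password takes time.} Let $\omega(t)\ge1$ be the round in which $u_t$ is released. We claim that a password of level $g$ and date $\iota\ge1$ can be opened only in a round later than $\omega(\iota)+\theta2^g$.

Suppose not, and take the first query that violates the claim. Say that guard $n$ makes it and opens $e=e_{g,k}$. No earlier query of $n$ opened a password $e_{g,k'}$ with $k'\ge k$, since that would be an earlier violation. The gradient $\nabla\Theta_{g,k'}(p')$ is a combination of $e_{g,k'}$ and $\Pi_{g,k'}p'$. For $k'<k$, it therefore lies in $\R p'+\ker\Pi_{g,k}$. By the span condition and induction over the queries of $n$, the present query satisfies
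\[
p\in V+\R^J+\ker\Pi_{g,k}.
\]
Here $J$ is the union of the supports of the $p$-parts of the messages that $n$ received after round $\omega(\iota)$. There are at most $\theta2^g$ such messages, and $1-D_n<2^{1-g}$. So $|J|\le2\theta U$. By \eqref{eq:corr}, the pair $(e,n)$ is bad. This contradiction proves the claim.

\emph{5) The chain is not finished.} Suppose that $u_{t+1}$ is released, where $t\ge3\ell$. Then some key $u_{i,\lfloor t/m_i\rfloor}$ was released. So the password $e_{g,\lfloor t/\ell_g\rfloor}$ was opened for some $g\in B_i$. Its date satisfies $1\le\iota\le t$ and $t+1-\iota\le3\ell_g$. By the claim,
\[
\omega(t+1)\ge\omega(\iota)+\theta\kappa_0\ell_g\ge\omega(\iota)+\tfrac13\theta\kappa_0(t+1-\iota).
\]
By induction, $\omega(t)\ge\frac13\theta\kappa_0(t-3\ell)$ for every released link, the case $t\le3\ell$ being trivial. For $t=S$, the right side exceeds $T$ by \eqref{eq:S}. So $u_S$ is not released.
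\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:stat} and~\ref{lem:slow}, every span protocol has $\E\|\nabla f(\hat W)\|^2\ge1/200$, where the expectation includes the hidden vectors. By Lemma~\ref{lem:smooth}, there is an absolute constant $C_3$ such that all local losses are $C_3$-smooth and $f(0)-\inf f\le C_3S$.

Put $\mu^2=\Delta/(LS)$, and replace each local loss $\phi$ by $W\mapsto(L\mu^2/C_3)\,\phi(W/\mu)$. The new losses satisfy Assumption~\ref{as}, and this rescaling maps span protocols to span protocols. Hence
\[
\E\|\nabla F(\hat W)\|^2\ge\frac{L^2\mu^2}{200\,C_3^2}=\frac{L\Delta}{200\,C_3^2\,S}\ge c\,\frac{\kappa L\Delta}{T}.
\]
Some fixed choice of the hidden vectors satisfies the same bound.
\end{proof}

\end{document}
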